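\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of convergence for the PRticle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Predictive recursion (PR) estimates a mixing density through a sequence of
updates, each of which involves an integral. The PRticle filter of Dixit and
Martin replaces these integrals by weighted averages over a single set of
particles. They proved that, for fixed data, the result converges almost surely
in $L_1$ to the PR estimate as the number of particles grows. Their argument
expands the weights over all subsets of the data, passes to the limit term by
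term, and finishes with Scheff\'e's theorem. In this note we give a shorter
proof, based on the observation that a PR update keeps a small relative error
small. It needs only the strong law of large numbers, once per observation, and
two elementary inequalities. Under the same hypothesis, it gives the stronger
conclusion that the relative error vanishes uniformly on the support.

\smallskip
\emph{Keywords and phrases:} importance sampling; law of large numbers; mixture
model; predictive recursion; relative error.
\end{abstract}

\section{Introduction}
\label{S:intro}

Let $X_1,\ldots,X_n$ be observations modeled as independent and identically
distributed (iid) draws from the mixture density
\begin{equation}
\label{eq:mix}
m_P(x) = \int_\UU k(x \mid u) \, P(du),
\end{equation}
where the kernel $k$ is given and the mixing distribution $P$ on $\UU$ is to be
estimated. {\em Predictive recursion} (PR), due to \citet{newtonetal1998} and
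\citet{newton2002}, does this in one pass through the data, revising an initial
guess $P_0$ after each observation. For its behavior as $n \to \infty$, see
\citet{tmg2009} and \citet{martintokdar2009}. Recent developments include a
gradient flow interpretation \citep{flores2026} and an extension to density
regression \citep{lintokdar2026}.

Every PR update calls for an integral over $\UU$, and quadrature becomes
expensive beyond a few dimensions. For this reason \citet{dixitmartin2022}
introduced the {\em PRticle filter}, which draws $T$ particles from $P_0$ and
reuses them, with changing weights, to estimate all $n$ integrals. Their main
theorem says that the resulting approximation converges to the PR estimate in
$L_1$, almost surely, as $T \to \infty$. The difficulty is that each weight
involves the earlier estimated integrals and so depends on all the particles.
After the first step, the filter's averages no longer have independent terms.

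The only previous proof that we know of is the one in Appendix~A of
\citet{dixitmartin2022}. It multiplies out the product that defines the weights,
so that each estimated integral becomes a sum over subsets of the data. The
strong law is applied to the $2^n-1$ averages that arise, the random
coefficients are handled by induction, and the limits are recombined into a
product. This yields pointwise convergence of the mixing density, which
Scheff\'e's theorem then upgrades to $L_1$.

We keep the induction over observations but change what is proved by it: we show
that the ratio of the filter's weight function to the exact one tends to $1$
{\em uniformly}. A uniform bound on this ratio passes through any sum or
integral of nonnegative terms. Passing it through the particle average removes
the dependence between the terms, and passing it through the integral over $\UU$
gives $L_1$ convergence. One estimate therefore replaces the expansion, the
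recombination, and Scheff\'e's theorem.

Section~\ref{S:background} sets up notation and identifies the ideas borrowed
from the Monte Carlo literature. The filter and the theorem are stated in
Section~\ref{S:prticle}, Section~\ref{S:discuss} concludes, and the complete
proof is in Appendix~\ref{S:proof}.

\section{Background}
\label{S:background}

\subsection{Predictive recursion}

The data are fixed throughout, and we write
$k_i(u) = k(X_i \mid u) \in [0,\infty)$. Let $P_0$ have density $p_0$ on
$\UU \subseteq \RR^d$, and let $w_1,\ldots,w_n \in (0,1)$. The PR estimate is
the last term $p_n$ of the sequence of probability densities
\[
p_i = (1-w_i) \, p_{i-1} + w_i \, \frac{k_i \, p_{i-1}}{c_i},
\qquad c_i = \int_\UU k_i(u) \, p_{i-1}(u) \, du.
\]
Equivalently, $p_i = \Delta_i \, p_0$, where $\Delta_0 \equiv 1$ and
\begin{equation}
\label{eq:PR}
c_i = \int_\UU k_i \, \Delta_{i-1} \, dP_0,
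\qquad
\Delta_i = \Delta_{i-1} \Bigl( 1 - w_i + w_i \, \frac{k_i}{c_i} \Bigr),
\qquad i=1,\ldots,n.
\end{equation}
Any statement about $p_n$ presupposes that $\int k_i \, dP_0 > 0$ for each $i$,
since otherwise the recursion divides by zero, so we take this as given.

\subsection{Importance sampling and filtering}

Let $U_1,U_2,\ldots$ be iid from $P_0$; all almost sure statements refer to this
sequence. If the exact weight function $\Delta_{i-1}$ were available, then $c_i$
could be estimated by ordinary importance sampling:
\begin{equation}
\label{eq:ideal}
\bar c_i = \frac1T \sum_{t=1}^T k_i(U_t) \, \Delta_{i-1}(U_t).
\end{equation}
This average is of no use for computation, but its terms are iid, which makes it
a convenient benchmark.

Comparing an adaptive estimator with such an idealized one is a familiar device;
\citet{marinetal2012}, for example, use it for adaptive multiple importance
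sampling. Measuring error by the extremes of a density ratio is also well
established: it underlies the use of Hilbert's projective metric in nonlinear
filtering \citep{atarzeitouni1997, leglandoudjane2004}. Our proof combines these
two ideas, but relies on no result from those papers.

\section{PRticle filter approximation}
\label{S:prticle}

\subsection{Algorithm}

The filter of \citet{dixitmartin2022} is the recursion \eqref{eq:PR} with the
integral replaced by an average over $U_1,\ldots,U_T$. That is,
$\hat\Delta_0 \equiv 1$ and, for $i=1,\ldots,n$,
\begin{equation}
\label{eq:filter}
\hat c_i = \frac1T \sum_{t=1}^T k_i(U_t) \, \hat\Delta_{i-1}(U_t),
\qquad
\hat\Delta_i
= \hat\Delta_{i-1} \Bigl( 1 - w_i + w_i \, \frac{k_i}{\hat c_i} \Bigr).
\end{equation}
The approximation to $p_n$ is $\hat p_{n,T} = \hat\Delta_n \, p_0$. Our
$\hat c_i$ and $\hat\Delta_{i-1}$, whose dependence on $T$ is suppressed, are
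their $\hat m_{i-1}(X_i)$ and $\hat\Delta_i$. When the kernel has zeros, some
$\hat c_i$ may vanish, leaving the output undefined. The proof shows that,
almost surely, this happens for only finitely many $T$.

\subsection{Convergence}

Denote the largest relative error in the weight function after $i$ steps by
\[
\eps_i = \eps_{i,T}
= \sup_{u \in \UU} \Bigl| \frac{\hat\Delta_i(u)}{\Delta_i(u)} - 1 \Bigr|,
\qquad i=0,\ldots,n.
\]
The $L_1$ convergence in the following statement is Theorem~1 of
\citet{dixitmartin2022}, with the hypothesis unchanged.

\begin{thm}
\label{thm:limit}
Fix $X_1,\ldots,X_n$ and assume that
\begin{equation}
\label{eq:kernel}
\int_\UU \prod_{j \in \mathcal{S}} k_j \; dP_0 < \infty
\quad \text{for every $\mathcal{S} \subseteq \{1,\ldots,n\}$}.
\end{equation}
Then, almost surely as $T \to \infty$,
\[
\int_\UU |\hat p_{n,T}(u) - p_n(u)| \, du \;\leq\; \eps_{n,T} \;\to\; 0.
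\]
\end{thm}

\begin{proof}
The argument is given in Appendix~\ref{S:proof}.
\end{proof}

The convergence of the ratio is uniform even though $\UU$ need not be compact
and the kernel need not be bounded or continuous. Condition \eqref{eq:kernel}
serves only to make the $c_i$ finite, that is, to ensure that $p_n$ exists.

The function $\hat p_{n,T}$ need not integrate to $1$; for $n=1$ its integral is
$1 - w_1 + w_1 c_1/\hat c_1$. A proof through Scheff\'e's theorem must therefore
also check that the total mass converges, whereas ours needs no such step.
Rescaling $\hat p_{n,T}$ to a probability density moves it by
$|\int \hat p_{n,T}(u) \, du - 1| \leq \eps_n$ in $L_1$, so the rescaled version
converges too.

The bound applies equally to the weighted particles that the filter returns. If
$h$ is any function with $\int |h(u)| \, p_n(u) \, du < \infty$, then
\[
\Bigl| \frac1T \sum_{t=1}^T h(U_t) \, \hat\Delta_n(U_t)
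     - \frac1T \sum_{t=1}^T h(U_t) \, \Delta_n(U_t) \Bigr|
\leq \frac{\eps_n}{T} \sum_{t=1}^T |h(U_t)| \, \Delta_n(U_t).
\]
By Theorem~\ref{thm:limit} and the strong law, the first average on the left
converges almost surely to $\int h(u) \, p_n(u) \, du$.

\section{Conclusion}
\label{S:discuss}

The PRticle filter converges because its updates involve only sums, products and
quotients of nonnegative quantities, and these operations preserve small
relative errors. Randomness enters solely through the $n$ limits
$\bar c_i \to c_i$. The same proof thus covers any particle scheme for which
those limits hold, such as a stationary ergodic sequence with marginal $P_0$.
Like the original theorem, ours concerns a single run with $n$ fixed. It does
not address the questions raised by \citet{dixitmartin2022} about restarting the
filter to reduce attrition, or about letting $n$ and $T$ grow together.

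\appendix

\section{Proof of Theorem~\ref{thm:limit}}
\label{S:proof}

First, PR itself is well defined. If $c_1,\ldots,c_{i-1} \in (0,\infty)$, then
\eqref{eq:PR} shows that $\Delta_{i-1} > 0$ and that $k_i \Delta_{i-1}$ is a
linear combination of the products in \eqref{eq:kernel}, so
$c_i \in (0,\infty)$ as well.

The terms of $\bar c_i$ in \eqref{eq:ideal} are iid and nonnegative with mean
$c_i$. By the strong law of large numbers, almost surely $\bar c_i \to c_i$ for
all $i=1,\ldots,n$. Fix a particle sequence for which this holds.

We show by induction on $i$ that $\hat\Delta_i$ is defined for all large $T$ and
that $\eps_i \to 0$. For $i=0$ we have $\eps_0 = 0$. Assume the claim for $i-1$.
Comparing the averages in \eqref{eq:ideal} and \eqref{eq:filter} term by term
gives
\[
|\hat c_i - \bar c_i| \leq \eps_{i-1} \, \bar c_i \to 0.
\]
Hence $\hat c_i \to c_i > 0$. For large $T$, then, $\hat\Delta_i$ is defined and
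\[
\frac{\hat\Delta_i(u)}{\Delta_i(u)}
= \frac{\hat\Delta_{i-1}(u)}{\Delta_{i-1}(u)} \cdot
  \frac{1 - w_i + w_i \, k_i(u)/\hat c_i}{1 - w_i + w_i \, k_i(u)/c_i}.
\]
For every $u$, the last fraction lies between $1$ and $c_i/\hat c_i$, being
their average with weights proportional to $1-w_i$ and $w_i \, k_i(u)/c_i$.
Therefore
\[
\eps_i \leq \eps_{i-1}
+ (1+\eps_{i-1}) \, \Bigl| \frac{c_i}{\hat c_i} - 1 \Bigr| \to 0,
\]
which completes the induction. Finally,
$|\hat p_{n,T} - p_n| = |\hat\Delta_n - \Delta_n| \, p_0 \leq \eps_n \, p_n$,
and $p_n$ integrates to $1$. \qed

\end{document}
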